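# Determinism in Discrete Single-Parameter Auctions with Correlated Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which feasibility constraints guarantee a deterministic revenue-maximizing auction for every finitely supported, possibly correlated, prior. Auctions are dominant-strategy truthful and ex-post individually rational.

We give the exact answer for all binary settings, where each bidder is either served or not, and for all totally unimodular settings. Determinism is always optimal if and only if the feasible polytope can be described by inequalities involving at most two bidders each. The same condition decides whether every randomized truthful allocation rule is a lottery over deterministic truthful ones. For arbitrary finite sets of outcomes, we prove that the condition is necessary.

Every binary setting that violates the condition is universal: each nonempty rational polytope in a unit cube is a coordinate projection of the set of optimal auctions for some prior. In each such setting, finding the best deterministic auction is NP-hard.

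As an application, we answer a question of Dobzinski, Fu and Kleinberg about scheduling on related machines. All randomized truthful load rules are lotteries over deterministic truthful ones precisely when there are at most two machines.

## 1 Introduction

One of the most useful conclusions of Myerson's theory [12] is that a seller facing independent bidders has no need for lotteries. The optimal auction maximizes a linear function at each bid profile separately, so it can always choose a vertex of the feasible region. Giannakopoulos and Hahn [7] develop this theory for finite supports by polyhedral methods. They show that an integral optimal auction exists whenever the feasibility constraints form a totally dual integral system.

There are two possible explanations for such a result. Independence may produce a special objective that happens to point at an integral vertex. Alternatively, *all* vertices of the polytope of truthful allocation rules may be integral. The second explanation is much stronger. It makes determinism optimal under every prior, and it turns every truthful randomized allocation rule into a lottery over deterministic truthful ones.

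The stronger property is known to hold for one item and two bidders, and to fail for one item and three bidders [5]. Our goal is to identify the feature of the feasibility constraints that is responsible, and to describe the optimal auctions when it is absent.

### 1.1 Related Work

Optimal auctions for independent finite supports are treated by Elkind [6] and in [7], whose model we adopt. Section 3.2 of [7] also asserts that the monotone single-item allocation rules form an integral polytope for any number of bidders. For three or more bidders this is contradicted by the example in [5, Theorem 4.7]. The optimality of determinism in [7] is unaffected, since it also follows from pointwise maximization.

Mehta and Vazirani [11] showed that randomized truthful auctions for digital goods are lotteries over deterministic ones. Dobzinski, Fu and Kleinberg [5], the work closest to ours, proved the same for one item with two bidders, or with two values per bidder. They also gave a three-bidder prior under which randomization increases revenue. They asked which other single-parameter settings admit such decompositions, naming related machines in particular.

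For one item and correlated values, Papadimitriou and Pierrakos [13] showed that the best deterministic auction is efficiently computable for two bidders and APX-hard for three. Further bounds on the hardness and on the revenue gap appear in [2, 3]. Loiseau, Mauras and Xu [10] study the single-item truthful polytope under interdependent values. Liu et al. [9] study the revenue–welfare pairs of deterministic single-item auctions. These works fix the feasibility constraint, whereas we classify the constraints.

Our notion of universality follows De Loera and Onn [4] and Průša and Werner [14], who established it for three-way transportation polytopes and local marginal polytopes. We borrow their initial step of breaking a linear system into elementary sums.

### 1.2 Our Results

Section 2 fixes the model and recalls a known rounding scheme, which supplies all of our positive results.

Section 3 treats binary settings. Theorem 3.1 identifies a single obstruction to determinism: a face of the feasible polytope that is an *acute triangle*. Without such a face, rounding with a common threshold derandomizes every auction. With one, optimal auctions can encode any bounded rational linear system. For instance, any prescribed rational number in $[0,1]$ can be forced as a winning probability. To our knowledge this is new even for one item and three bidders.

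Section 4 allows arbitrary quantities. Theorem 4.1 shows that if the feasible polytope needs a constraint on three or more bidders, then no finite set of outcomes, however fine, makes determinism always optimal. For totally unimodular settings the criterion is again exact. Section 5 applies the results to packing constraints and related machines.

Two limits should be noted. The revenue gaps we construct are strict but may be very small. Also, for settings that have only two-bidder constraints but are neither binary nor totally unimodular, we do not give an exact criterion.

## 2 Preliminaries

### 2.1 Model and Notation

A *setting* for $n$ bidders is a finite nonempty set $O\subseteq\mathbb R_+^n$ of outcomes. Lotteries over outcomes give the feasible polytope $\mathcal A=\operatorname{conv}O$. The setting is *binary* if $O\subseteq\{0,1\}^n$. It is *totally unimodular* (TU) if $O$ consists of the integer points of a polytope given by a TU matrix and an integral right-hand side.

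Bidder $i$ has finitely many possible values $0\le v_{i,1}<v_{i,2}<\cdots$, and bids one of them. We refer to values by their indices, or *types*, and to profiles by $\mathbf k=(k_1,\dots,k_n)$. A *prior* consists of these values and a distribution $f$ over profiles, given as a table. It need not be a product distribution.

An *allocation rule* $a$ maps profiles to $\mathcal A$. It is *deterministic* if it takes values in $O$. It is *monotone* if each $a_i$ is non-decreasing in $k_i$.

### 2.2 Truthfulness and Optimal Auctions

A rule can be completed to a dominant-strategy truthful, ex-post individually rational auction if and only if it is monotone. Here utilities are taken in expectation over the auction's lottery. The pointwise largest payments that achieve this are

$$
p_i(k,\mathbf k_{-i})=v_{i,k}\,a_i(k,\mathbf k_{-i})-\sum_{l<k}(v_{i,l+1}-v_{i,l})\,a_i(l,\mathbf k_{-i}). \tag{1}
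$$

These standard facts do not involve the prior; see [6, 7]. We therefore identify auctions with monotone rules. An auction is *optimal* if it maximizes $\sum_{\mathbf k}f(\mathbf k)\sum_i p_i(\mathbf k)$ over all monotone rules. This objective is linear in $a$.

A setting is *decomposable* if, for all finite type spaces, every monotone rule is a convex combination of deterministic monotone rules. In a decomposable setting, every prior has a deterministic optimal auction.

### 2.3 Pairwise Constraints

A polytope is *pairwise* if it can be described by linear inequalities with at most two variables each. It is a *signed difference polytope* if, for some signs $\sigma_i\in\{\pm1\}$, it can be described by integer bounds on the coordinates and inequalities $\sigma_i a_i-\sigma_j a_j\le b_{ij}$ with $b_{ij}\in\mathbb Z$.

The next lemma is the familiar common-threshold rounding [1], used for two bidders in [5].

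**Lemma 2.1.** *Let $\mathcal A$ be a signed difference polytope and $O=\mathcal A\cap\mathbb Z^n$. Then $\mathcal A=\operatorname{conv}O$, and $O$ is decomposable.*

*Proof.* Draw $\theta$ uniformly from $[0,1)$ and replace each $a_i$ by $\sigma_i\lfloor\sigma_i a_i+\theta\rfloor$. This map is non-decreasing in $a_i$, has expectation $a_i$, and preserves all the defining inequalities. Apply it with the same $\theta$ at every profile. ∎

## 3 Binary Settings: a Forbidden-Face Approach

The following theorem collects the results of this section.

> **Theorem 3.1 (Dichotomy for Binary Settings).** *Fix a binary setting $O$.*
>
> 1. *The following are equivalent:*
>    - *(a) $O$ is decomposable;*
>    - *(b) every prior has a deterministic optimal auction;*
>    - *(c) $\mathcal A$ is pairwise;*
>    - *(d) $\mathcal A$ is a signed difference polytope;*
>    - *(e) no face of $\mathcal A$ is an acute triangle.*
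> 2. *If these conditions hold, a deterministic optimal auction can be found in polynomial time.*
> 3. *If they fail, then given rational inequalities for a nonempty polytope $Q\subseteq[0,1]^d$, one can compute in polynomial time a prior, a bidder $i$ and profiles $\mathbf k^1,\dots,\mathbf k^d$ such that*
> $$\{(a_i(\mathbf k^1),\dots,a_i(\mathbf k^d)) : a\text{ is optimal}\}=Q.$$
> 4. *If they fail, finding a deterministic auction of maximum revenue is NP-hard.*

We first prove that the geometric conditions (c), (d) and (e) are equivalent. We then encode linear systems in monotone rules, and finally show that a prior can select exactly the rules we want.

### 3.1 Acute Triangles

Given three $0/1$ points $x,y,z$, say that a coordinate *singles out* $x$ if $y$ and $z$ agree there and $x$ differs. The number of such coordinates is $\langle y-x,z-x\rangle$. Thus the triangle is acute exactly when each vertex is singled out by some coordinate.

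*Flipping* a coordinate means replacing $a_i$ by $1-a_i$. It preserves acuteness. We write $O_I$ for the projection of $O$ onto a set $I$ of coordinates.

**Lemma 3.2.** *If $\operatorname{conv}O_I$ has an acute triangular face, then so does $\mathcal A$.*

*Proof.* Let $\Delta$ be such a face, and consider the fibre of $\mathcal A$ over a relative interior point of $\Delta$. Let $x$ be a vertex of this fibre, and $H$ the smallest face of $\mathcal A$ containing $x$. The preimage of $\Delta$ is a face containing $x$, so $H$ projects into $\Delta$.

The projection is injective on the affine hull of $H$, since otherwise $x$ could move in two opposite directions within its fibre. The vertices of $H$ therefore project to distinct $0/1$ points of $\Delta$, that is, to distinct vertices. All three occur, because $x$ projects to the relative interior. Hence $H$ is a triangle, and the coordinates in $I$ single out each of its vertices. ∎

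**Lemma 3.3.** *Conditions (c), (d) and (e) are equivalent.*

*Proof.* Clearly (d) implies (c).

Suppose (c) holds and $\mathcal A$ has an acute triangular face. On any two coordinates, the coordinatewise majority of the three vertices agrees with one of them. The face is described by two-variable constraints, so it contains this majority point. Being a $0/1$ point, the majority must be one of the three vertices. But it differs from each vertex in a coordinate that singles that vertex out. Thus (c) implies (e).

Now assume (e). We derive (d) in two steps.

*Step 1: $O$ is determined by its projections onto at most two coordinates.* Take $z\in\{0,1\}^n\setminus O$ and a minimal set $I$ with $z_I\notin O_I$. Flip coordinates so that $z_I=0$. By minimality, $O_I$ contains every unit vector. Since it omits $0$, the unit vectors span a face of $\operatorname{conv}O_I$, and this face is a simplex. If $|I|\ge3$, it has an acute triangular face, contrary to Lemma 3.2. So $|I|\le2$. By Lemma 3.2, the same conclusion applies to every projection of $O$.

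*Step 2: choosing the signs.* Delete constant coordinates, and keep only one from each class of equal or complementary coordinates. They can be restored at the end by constraints of the required form.

Each pair of remaining coordinates omits at most one of the four $0/1$ patterns. Join two coordinates by an edge if they omit one. Call the edge *odd* if the omitted pattern is $00$ or $11$, and *even* otherwise. An even edge is an inequality $a_i\le a_j$. Flipping a coordinate changes the parity of all its incident edges.

If every cycle has an even number of odd edges, some set of flips makes every edge even [8]. By Step 1, $O$ is then the set of integer points of a signed difference polytope, and Lemma 2.1 gives (d).

Otherwise take a shortest cycle with an odd number of odd edges. It has no chord. Let $i,j,l$ be consecutive vertices on it. We claim that the patterns omitted by $ij$ and $jl$ give $j$ the same value. If not, after flips they read $a_i\le a_j\le a_l$. Then $il$ is also an edge and the triangle $ijl$ has three even edges. As the cycle is chordless, it is this triangle, a contradiction.

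We may thus flip so that every edge of the cycle omits $11$. Its length is then odd, say $2h+1$. By Step 1, the projection of $O$ onto the cycle consists of its stable sets.

Relabel the vertices $0,\dots,2h$ by walking around the cycle in steps of two. The maximum stable sets become the $2h+1$ cyclic intervals of length $h$. They form a face. The differences $e_{t+h}-e_t$ of consecutive intervals span a space of dimension $2h$, so this face is a simplex. Consequently

$$\{0,\dots,h-1\},\qquad\{1,\dots,h\},\qquad\{h+1,\dots,2h\}$$

span a triangular face. They are singled out by coordinates $0$, $h$ and $h+1$, respectively. This contradicts Lemma 3.2. ∎

### 3.2 Linear Systems as Monotone Rules

In our construction, bidders 1 and 2 choose a column and a row of a square board. Bidder 3 chooses a *layer*. The total given to the first two bidders is the same in every layer, and it stores the variables of a linear system. Each equation has its own layer, where this total is divided between the two bidders so as to enforce that equation.

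**The board.** Fix $m\ge1$. The *cells* are the pairs $(c,r)\in\{0,\dots,2m+1\}^2$, with columns $c$ increasing to the right and rows $r$ increasing upwards. For $j=1,\dots,m$, *block $j$* consists of

$$Z_j=(2j,\;2m+2-2j),\qquad X_j=Z_j-(1,0),\qquad Y_j=Z_j-(0,1).$$

A cell is *empty* if $c+r\le2m$, or $c=0$, or $r=0$. Cells that are neither empty nor in a block are *full*. Moving right or up from a full cell gives a full cell. The cell immediately to the right of $Y_j$ or $Z_j$ is full, and so is the cell immediately above $X_j$ or $Z_j$.

A *link* is a pair of cells $p=(c_p,r_p)\in\{Y_j,Z_j\}$ and $q=(c_q,r_q)\in\{X_l,Z_l\}$ with $j<l$. Then $c_p<c_q$ and $r_q<r_p$. The cell $p\vee q=(c_q,r_p)$ is full, and $(c_p,r_q)$ is empty.

A *wiring* is a board with a set of links. A *solution* is a function $s$ from cells to $[0,1]$ that equals $0$ on empty cells, equals $1$ on full cells, and satisfies

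$$s(X_j)+s(Y_j)=s(Z_j)\ \text{ for each block},\qquad s(p)+s(q)=1\ \text{ for each link}.$$

Every solution is non-decreasing in both $c$ and $r$. The next lemma is proved in Appendix A.

**Lemma 3.4.** *The following can be constructed in polynomial time.*

1. *From a rational polytope $Q\subseteq[0,1]^d$, a wiring with $d$ designated block cells, such that the restrictions of its solutions to these cells form exactly $Q$.*
2. *From an instance of positive one-in-three satisfiability, a wiring that has a $0/1$ solution exactly when the instance is satisfiable.*

**Arrays.** A wiring has one layer for each block, one for each link, and two further layers $\rho$ and $\kappa$. An *array* assigns real numbers $y_1,y_2$ to each cell of each layer, with $y_1$ non-decreasing along rows and $y_2$ non-decreasing along columns. It is *tight* if the following hold.

- **(T1)** In every layer, $y_1$ is constant on row $0$, and $y_2$ is constant on column $0$.
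- **(T2)** In layer $\rho$, $y_2$ is constant on each column, and $y_1$ is constant on the full cells of each row. In layer $\kappa$, $y_1$ is constant on each row, and $y_2$ is constant on the full cells of each column.
- **(T3)** In the layer of block $j$, $y_2$ is constant from row $0$ up to $X_j$, and $y_1$ is constant from column $0$ across to $Y_j$. Moreover, $y_1(X_j)=y_1(Z_j)$ and $y_2(Y_j)=y_2(Z_j)$.
- **(T4)** In the layer of link $(p,q)$, $y_2$ is constant from row $0$ up to $p$, and $y_1$ is constant from column $0$ across to $q$. Moreover, $y_1(p)=y_1(p\vee q)$ and $y_2(q)=y_2(p\vee q)$.

Each condition says that certain monotonicity inequalities bind. Let $\operatorname{slack}(y)$ be the sum of their slacks. It is a linear function, non-negative on arrays, and zero exactly on tight arrays.

For a function $g$ on cells, put

$$\square g(c,r)=g(c,r)-g(0,r)-g(c,0)+g(0,0).$$

An array is *consistent* if $\square(y_1+y_2)$ is the same function in every layer. Its *reading* and its *scale* are

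$$\tilde s(c,r)=y_1(c,r,\rho)-y_1(0,r,\rho),\qquad \lambda=\tilde s(2m+1,2m+1).$$

**Lemma 3.5.** *Let an array be tight and consistent. Then either $\lambda=0$ and $\tilde s\equiv0$, or $\lambda>0$ and $\tilde s/\lambda$ agrees with a solution on all non-empty cells.*

*Proof.* In each layer, set

$$\tilde y_1(c,r)=y_1(c,r)-y_1(0,r),\qquad \tilde y_2(c,r)=y_2(c,r)-y_2(c,0).$$

By (T1), $\tilde y_1+\tilde y_2=\square(y_1+y_2)$. In layer $\rho$ we have $\tilde y_2=0$, so this sum equals $\tilde s$. By consistency it equals $\tilde s$ in every layer.

Layer $\rho$ shows that $\tilde s$ is non-negative, non-decreasing along rows, and constant on the full cells of each row. Layer $\kappa$ shows the same for columns. Hence $0\le\tilde s\le\lambda$, and $\tilde s=\lambda$ on all full cells.

In the layer of block $j$, (T3) gives $\tilde y_2(X_j)=\tilde y_1(Y_j)=0$, and so

$$\tilde s(Z_j)=\tilde y_1(X_j)+\tilde y_2(Y_j)=\tilde s(X_j)+\tilde s(Y_j).$$

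In the layer of link $(p,q)$, (T4) similarly gives

$$\lambda=\tilde s(p\vee q)=\tilde y_1(p)+\tilde y_2(q)=\tilde s(p)+\tilde s(q).\qquad∎$$

**Lemma 3.6.** *For every solution $s$ there is a tight array with $y_1,y_2\ge0$ and $y_1+y_2=s$ in every layer. It is consistent, has reading $s$ and scale $1$, and is $0/1$-valued if $s$ is.*

*Proof.* Take $(y_1,y_2)=(s,0)$ in layer $\rho$, and $(0,s)$ in layer $\kappa$. This gives (T2) and the stated reading. Condition (T1) will hold in every layer because row $0$ and column $0$ are empty.

*The layer of block $j$.* Use $(0,s)$ strictly above the row of $Z_j$, and $(s,0)$ elsewhere, with two exceptions. At $Y_j$ use $(0,s(Y_j))$, and at $Z_j$ use $(s(X_j),s(Y_j))$.

Along the row of $Z_j$, the values of $y_1$ are $0,\dots,0,s(X_j),s(X_j),1,\dots,1$. Along the column of $Z_j$, the values of $y_2$ are $0,\dots,0,s(Y_j),s(Y_j),1,\dots,1$. Along the row of $Y_j$, $y_1$ is $0$ through $Y_j$ and $1$ afterwards. Monotonicity on the other rows and columns follows from that of $s$. Condition (T3) holds by construction.

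*The layer of link $(p,q)$.* Put $(y_1,y_2)=(\theta s,(1-\theta)s)$, where

$$
\theta(c,r)=
\begin{cases}
0 & \text{if } r>r_p,\\
1 & \text{if } r\le r_p \text{ and } (c\le c_p \text{ or } c>c_q),\\
s(p) & \text{if } r_q<r\le r_p \text{ and } c_p<c\le c_q,\\
0 & \text{if } r\le r_q \text{ and } c_p<c\le c_q.
\end{cases}
$$

Along a row, $\theta$ can decrease only from $(c_p,r)$ to $(c_p+1,r)$, with $r\le r_p$. If the first cell is empty, $y_1$ vanishes there. Otherwise it is $Y_j$ or $Z_j$, where $j$ is the block of $p$. In that case $y_1\le s(p)$ at the first cell, while the second cell is full and has $y_1=s(p)$. So $y_1$ is non-decreasing along rows.

Along a column, $1-\theta$ can decrease only from $(c,r_q)$ to $(c,r_q+1)$, with $c_p<c\le c_q$. If the first cell is empty, $y_2$ vanishes there. Otherwise it is $X_l$ or $Z_l$, where $l$ is the block of $q$. In that case $y_2\le s(q)$ at the first cell, while the second cell is full and has $y_2=1-s(p)=s(q)$. So $y_2$ is non-decreasing along columns.

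Finally, $y_2$ vanishes from row $0$ up to $p$, and $y_1$ vanishes from column $0$ across to $q$. At $p\vee q$ we have $(y_1,y_2)=(s(p),s(q))$. This gives (T4). ∎

### 3.3 From Faces to Priors

A prior supplies one coefficient per profile, whereas a rule has $n$ variables per profile. Revenue is therefore a rather restricted linear objective. We now exhibit a family of rules on which it can imitate every linear objective.

Let $G$ be a face of $\mathcal A$, and let $K_1,\dots,K_n$ be positive integers. Write $\mathcal N(G)$ for the polytope of monotone rules

$$a:[K_1]\times\dots\times[K_n]\to G$$

in which $a_i$ does not depend on $k_i$ for any $i\ge3$. The next lemma holds for every setting, binary or not.

**Lemma 3.7.** *Suppose that, on $G$, the coordinate $a_2$ is an affine function of the other coordinates. Let $\Lambda$ be any linear function of rules on $\prod_i[K_i]$. There is a prior on $\prod_i[K_i+1]$ with the following properties.*

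1. *The restrictions of optimal auctions to $\prod_i[K_i]$ are exactly the maximizers of $\Lambda$ over $\mathcal N(G)$.*
2. *Every deterministic auction of maximum revenue restricts to a maximizer of $\Lambda$ among the deterministic members of $\mathcal N(G)$.*

*For a fixed rational setting and rational $\Lambda$, the prior can be computed in time polynomial in $\prod_iK_i$ and the encoding length of $\Lambda$.*

*Proof.* We construct a product prior that makes all of $\mathcal N(G)$ optimal, and then perturb it. We leave probabilities unnormalized, which does not affect optimality.

*Values.* Choose a vector $w$ whose maximizers over $\mathcal A$ form $G$. On $G$, write $a_2=\mu a_1+\ell(a_3,\dots,a_n)$ with $\ell$ affine. Set $v_{i,k}=C_i+k$ for integers $C_i\ge\max\{0,w_i\}$ with $C_1>|\mu|(C_2+K_2)$. Then

$$v_{1,k}+\mu v_{2,l}\ne0\qquad(k\le K_1,\ l\le K_2). \tag{2}$$

*The product prior.* Put $\eta_1=\eta_2=0$, and $\eta_i=1/\bigl(2(v_{i,K_i+1}-w_i)\bigr)$ for $i\ge3$. Define

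$$
q_i(k)=\frac{1-\eta_i\,\mathbf 1[2\le k\le K_i]}{v_{i,k}-w_i}\quad(1\le k\le K_i+1),\qquad q_i(K_i+2)=0.
$$

This sequence is strictly decreasing, so $f_i(k)=q_i(k)-q_i(k+1)$ is positive. Let $f^0=\prod_i f_i$.

Fix $\mathbf k_{-i}$, suppress it from the notation, and put $a_i(0)=0$. By (1) and summation by parts,

$$
\begin{aligned}
\sum_k f_i(k)p_i(k)&=\sum_k v_{i,k}\,q_i(k)\bigl(a_i(k)-a_i(k-1)\bigr)\\
&=\sum_k f_i(k)\varphi_i(k)a_i(k)-\eta_i\bigl(a_i(K_i)-a_i(1)\bigr),
\end{aligned} \tag{3}
$$

where $\varphi_i(k)=w_i$ for $k\le K_i$, and $\varphi_i(K_i+1)=v_{i,K_i+1}>w_i$. Thus revenue is virtual welfare minus non-negative penalties.

Partition the profiles into *regions* according to the set of bidders with type $K_i+1$. The *main region* is $\prod_i[K_i]$. The vector $\varphi(\mathbf k)=(\varphi_i(k_i))_i$ is constant on each region. Consider these conditions on a rule:

- it is monotone within each region;
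- it maximizes $\langle\varphi(\mathbf k),\cdot\rangle$ over $\mathcal A$ at every profile;
- within each region, $a_i$ does not depend on $k_i$ for $i\ge3$.

They imply monotonicity between regions as well. Indeed, when $k_i$ rises from $K_i$ to $K_i+1$, only $\varphi_i$ changes, and it strictly increases. Adding the two optimality inequalities shows that $a_i$ cannot decrease.

The conditions are met by choosing one suitable vertex of $\mathcal A$ for each region. By (3), they therefore characterize the optimal auctions for $f^0$, and some of these auctions are deterministic. In particular, the optimal set is a Cartesian product over the regions. Its factor for the main region is $\mathcal N(G)$.

*The perturbation.* The total payment at a profile $\mathbf k$ is a linear function of the allocation variables. Let $T_{\mathbf k}$ be the part involving variables of the main region. We claim that the functions $T_{\mathbf k}$ separate the points of the affine hull of $\mathcal N(G)$.

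Let $b$ be a difference of two such points, with $T_{\mathbf k}(b)=0$ for all $\mathbf k$. For $i\ge3$ and $\mathbf k$ in the main region, (1) gives

$$0=T_{(K_i+1,\mathbf k_{-i})}(b)=-\sum_{l\le K_i}b_i(l,\mathbf k_{-i})=-K_i\,b_i(\mathbf k).$$

So $b_i=0$ for $i\ge3$, and hence $b_2=\mu b_1$. If $b\ne0$, take a coordinatewise minimal profile $\mathbf k$ with $b_1(\mathbf k)\ne0$. Then

$$T_{\mathbf k}(b)=(v_{1,k_1}+\mu v_{2,k_2})\,b_1(\mathbf k),$$

which is nonzero by (2). This proves the claim.

It follows that there are coefficients $g(\mathbf k)$ such that $\sum_{\mathbf k}g(\mathbf k)T_{\mathbf k}$ equals $\Lambda$ on $\mathcal N(G)$, up to an additive constant. Use the prior $f^0+\varepsilon g$, which is positive for small $\varepsilon>0$.

There are finitely many vertices of the polytope of monotone rules, and finitely many deterministic rules. So for small $\varepsilon$, maximizing revenue over either class means first maximizing revenue under $f^0$, and then breaking ties by revenue under $g$. Because of the product structure, ties are broken separately in each region. In the main region, this maximizes $\Lambda$. Both properties follow.

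For rational data, $g$ is found by Gaussian elimination. Vertices and deterministic rules have polynomial encoding length [16, Chapter 10]. Their revenues under $g$ are thus at most exponentially large, and nonzero differences of their revenues under $f^0$ are at least inverse exponential. Hence $\varepsilon=2^{-L}$ suffices for a polynomially bounded $L$. ∎

The prior in Lemma 3.7 can be taken arbitrarily close to a product distribution.

### 3.4 Proof of Theorem 3.1

Suppose $\mathcal A$ has an acute triangular face $G$. Number the bidders so that $1,2,3$ single out its three vertices. The barycentric coordinates of $G$ are then $y_1,y_2,y_3$, where each $y_i$ is $a_i$ or $1-a_i$. Since $y_1+y_2+y_3=1$, Lemma 3.7 applies.

Given a wiring, let the types of bidder 1 be the columns. Order them increasingly if $y_1=a_1$, and decreasingly otherwise. Treat bidder 2 and the rows likewise. Let the types of bidder 3 be the layers, and put $K_i=1$ for $i\ge4$.

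The members of $\mathcal N(G)$ are now exactly the arrays with $y_1,y_2\ge0$ and $y_1+y_2\le1$ in which $y_1+y_2$ does not depend on the layer. All of them are consistent. The deterministic members are the $0/1$-valued ones. Take

$$\Lambda=\lambda-\operatorname{slack}(y).$$

Then $\Lambda\le1$, with equality exactly for tight arrays of scale $1$.

For such an array, Lemma 3.5 gives $\tilde s=1$ on full cells. Every row $r\ge1$ contains a full cell, so $y_1(0,r,\rho)=0$. Hence $y_1(\cdot,\rho)$ itself agrees with a solution on all non-empty cells. Conversely, by Lemma 3.6 every solution arises in this way, and every $0/1$ solution arises from a deterministic rule.

For Point 3, use the wiring of Lemma 3.4(1) for $Q$ if $y_1=a_1$, and for $\{\mathbf 1-z:z\in Q\}$ otherwise. Apply Lemma 3.7(1), and read bidder 1's allocation at the designated cells of layer $\rho$.

For Point 4, use the wiring of Lemma 3.4(2). By Lemma 3.7(2), a best deterministic auction has $\Lambda=1$ exactly when the instance is satisfiable. Positive one-in-three satisfiability is NP-complete [15].

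For Point 1, Lemma 3.3 shows that (c), (d) and (e) are equivalent. Lemma 2.1 gives (d) ⇒ (a) ⇒ (b). If (e) fails, Point 3 with $Q=\{1/2\}$ shows that (b) fails.

Finally, under (a), every vertex of the polytope of monotone rules is deterministic. An optimal vertex can be found by linear programming, which proves Point 2. ∎

## 4 General Single-Parameter Settings: a Conic Approach

A general feasible polytope need not have any triangular face. However, Lemma 3.5 uses only binding monotonicity constraints, and never the boundary of the feasible region. We can therefore place a small copy of the construction in the relative interior of a face.

> **Theorem 4.1 (General Settings).** *Let $O\subseteq\mathbb R_+^n$ be any finite nonempty set of outcomes.*
>
> 1. *Suppose $\mathcal A$ is not pairwise, and let $Q\subseteq[0,1]^d$ be a nonempty rational polytope. There are a prior, a bidder $i$, and differences $D_j(a)=a_i(\mathbf k^j)-a_i(\mathbf l^j)$, $j=0,\dots,d$, such that the vectors $(D_0(a),\dots,D_d(a))$ of the optimal auctions generate the cone $\{t(1,z):t\ge0,\ z\in Q\}$.*
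> 2. *If $\mathcal A$ is not pairwise, some prior has no deterministic optimal auction. In particular, $O$ is not decomposable.*
> 3. *If the setting is TU, conditions (a)–(d) of Theorem 3.1 are equivalent.*

### 4.1 Relations among Three or More Bidders

A *relation* on a face $G$ is a nonzero linear form that is constant on $G$. It is *minimal* if no relation involves a proper subset of its coordinates. We allow $G=\mathcal A$.

**Lemma 4.2.** *If $\mathcal A$ is not pairwise, some face has a minimal relation involving at least three bidders.*

*Proof.* Suppose not. The minimal relations span all relations, so the affine hull of $\mathcal A$ is described by equations with at most two variables. Choose a set $I$ of coordinates that freely parametrize this affine hull.

Each facet is defined by an inequality in the coordinates of $I$. Up to scaling, its left-hand side is the only relation on that facet supported in $I$. It is therefore minimal, and has at most two variables. So $\mathcal A$ is pairwise. ∎

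*Proof of Theorem 4.1, Points 1 and 2.* Let $\sum_{i=1}^h\beta_i a_i$ be a minimal relation on a face $G$, with $h\ge3$ and all $\beta_i\ne0$. Lemma 3.7 applies to $G$. Fix $a^*$ in the relative interior of $G$, and put

$$y_i=\beta_i(a_i-a_i^*)\qquad(i\le h).$$

By minimality, this is the only relation among the first $h$ coordinates, up to scaling. Hence every sufficiently small $y\in\mathbb R^h$ with $\sum_i y_i=0$ comes from a point of $G$.

Take the wiring of Lemma 3.4(1) for $Q$. Bidders 1, 2 and 3 again choose the column, row and layer. The order of bidder 1's or bidder 2's types is reversed when the corresponding $\beta_i$ is negative. Give two types to each of bidders $4,\dots,h$, and one type to every other bidder. Call a profile *principal* if bidders $4,\dots,h$ all have type $1$.

Let $F$ consist of the rules in $\mathcal N(G)$ satisfying two conditions:

- on the principal profiles, $(y_1,y_2)$ is a tight array;
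- on the other profiles, $y_1$ is constant along rows and $y_2$ is constant along columns.

These conditions only make monotonicity inequalities bind, so $F$ is a face of $\mathcal N(G)$.

We claim that the array of any rule in $F$ is consistent. Let $\delta_3$ take the difference between any two given layers. For $4\le i\le h$, let $\delta_i$ take the difference between the two types of bidder $i$. Since $y_i$ does not depend on $k_i$ for $i\ge3$,

$$\delta_3\delta_4\cdots\delta_h\,\square(y_1+y_2)=-\,\square\sum_{i=3}^h\delta_3\delta_4\cdots\delta_h\,y_i=0.$$

By the second condition, $\square(y_1+y_2)$ vanishes on non-principal profiles. The displayed identity therefore says that $\delta_3\square(y_1+y_2)=0$ on principal profiles. This proves the claim.

The scale of the array, and its readings at the designated cells, have the form $|\beta_1|D_0,\dots,|\beta_1|D_d$ for suitable differences $D_j$ of bidder 1's allocation. By Lemma 3.5, on $F$ the vector $(D_0,\dots,D_d)$ lies in the cone over $\{1\}\times Q$.

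Conversely, take any solution $s$ and its array $(y_1,y_2)$ from Lemma 3.6. Assign the vector $\gamma\,(y_1,y_2,-s,0,\dots,0)\in\mathbb R^h$ to principal profiles, and the zero vector to all others. For small $\gamma>0$, these vectors come from points of $G$. The resulting rule is monotone, belongs to $F$, and has reading $\gamma s$. So $F$ generates the whole cone. Point 1 follows from Lemma 3.7, applied to a linear function whose maximizers form $F$.

For Point 2, choose a rational $q\in(0,1)$ that is not a ratio of two differences of first coordinates of outcomes. This is possible because $O$ is finite. Take $Q=\{q\}$, and let $F'$ be the face of $F$ on which $D_0$ is maximal. Throughout $F'$ we have $D_0>0$ and $D_1/D_0=q$, so $F'$ contains no deterministic rule. Apply Lemma 3.7 to a linear function whose maximizers form $F'$. ∎

### 4.2 Totally Unimodular Settings

*Proof of Theorem 4.1, Point 3.* Lemma 2.1 and Point 2 give (d) ⇒ (a) ⇒ (b) ⇒ (c). It remains to show that (c) implies (d).

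We use two standard facts [16, Chapter 19]. Pivoting preserves total unimodularity. Also, if a TU matrix has at most two nonzero entries per row, its columns can be signed so that each row with two nonzero entries has one $+1$ and one $-1$.

Pivot on the implicit equalities of the TU description. This leaves a full-dimensional polytope $\mathcal A'$ in a subset of the coordinates, with a TU description and integral right-hand side. Each eliminated coordinate is an integer plus a $\{0,\pm1\}$-combination of the remaining ones.

Because $\mathcal A$ is pairwise, its affine hull is given by two-variable equations. These split the non-constant coordinates into classes, with one degree of freedom per class. Thus each eliminated coordinate depends on at most one remaining coordinate. Substitution shows that $\mathcal A'$ is also pairwise.

Every facet normal of $\mathcal A'$ therefore has at most two nonzero entries. The facet-defining rows of its TU description form a TU matrix, so the second fact supplies the required signs. Each eliminated coordinate is an integer constant or satisfies $a_j=\pm a_i+b$ with $b\in\mathbb Z$. In the latter case, take $\sigma_j=\pm\sigma_i$ accordingly. ∎

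**Remark 4.3.** Pairwise constraints are not sufficient for arbitrary integral polytopes. Let $\mathcal A$ be the triangle with vertices $(0,0)$, $(2,1)$ and $(1,2)$, and let $O$ be its integer points. Give bidder 1 two types, with allocations $(1,2)$ and $(1,\tfrac12)$, and give bidder 2 one type. In any decomposition, the second allocation must keep $a_1=1$ and stay on the edge from $(0,0)$ to $(2,1)$. No outcome does both.

## 5 Applications: Packing Constraints and Related Machines

A binary setting is *downward closed* if removing a served bidder preserves feasibility. We discard bidders who can never be served.

**Corollary 5.1.** *In a downward-closed binary setting, every prior has a deterministic optimal auction if and only if the feasible sets are the stable sets of a bipartite graph. In every other such setting, Points 3 and 4 of Theorem 3.1 apply.*

*Proof.* For a bipartite graph, giving opposite signs to the two sides yields a signed difference polytope.

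Conversely, follow the proof of Lemma 3.3. The outcomes include $0$ and all unit vectors, so no coordinates are deleted and every omitted pattern is $11$. Step 1 shows that the feasible sets are the stable sets of a graph. Step 2 shows that this graph has no odd cycle.The last assertion follows from Theorem 3.1. ∎

For example, selling $k$ identical items to $n$ unit-demand bidders, with $1\le k<n$, is decomposable only when $n=2$. A loopless matroid is decomposable exactly when it is a direct sum of coloops and parallel pairs.

The corollary also covers the all-or-nothing version of the tree-flow auction of [7]. Among requests that individually fit, determinism is optimal for every prior exactly when two conditions hold. Every set of requests that violates a capacity must contain a pair that already does so, and these pairs must form a bipartite graph.

In scheduling on related machines, jobs of known sizes and total size $W>0$ are assigned to $n$ machines with private speeds. The outcomes are the attainable load vectors. Ordering types by speed, a rule is truthfully implementable exactly when each machine's expected load is non-decreasing in its own type.

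**Corollary 5.2.** *Fix any finite set of jobs of positive total size. The related-machines setting is decomposable if and only if $n\le2$.*

*Proof.* All jobs may go to any one machine, so

$$\mathcal A=\Bigl\{a\ge0:\sum_i a_i=W\Bigr\}.$$

For $n\ge3$, the affine hull cannot be described by two-variable equations. Thus $\mathcal A$ is not pairwise, and Theorem 4.1(2) applies. For $n\le2$, the polytope $\mathcal A/W$ is a signed difference polytope. Lemma 2.1 decomposes every monotone rule into rules that use only the vertices of $\mathcal A$. ∎

## References

1. D. Bertsimas, C.-P. Teo and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters* 24, 1999.
2. I. Caragiannis, C. Kaklamanis and M. Kyropoulou. Limitations of deterministic auction design for correlated bidders. *ACM Transactions on Computation Theory* 8(4), 2016.
3. X. Chen, G. Hu, P. Lu and L. Wang. On the approximation ratio of k-lookahead auction. *WINE*, 2011.
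4. J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17, 2006.
5. S. Dobzinski, H. Fu and R. Kleinberg. Optimal auctions with correlated bidders are easy. *STOC*, 2011. Numbering follows arXiv:1011.2413.
6. E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.
7. Y. Giannakopoulos and J. Hahn. Discrete single-parameter optimal auction design. *SAGT*, 2024. Numbering follows the full version.
8. F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal* 2, 1953.
9. Y. Liu, Z. Ren, P. Tang, Z. Wang, Y. Zeng and J. Zhang. Deterministic implementation in single-item auctions. arXiv:2512.17386, 2025.
10. P. Loiseau, S. Mauras and M. Xu. Complexity of auctions with interdependence. arXiv:2603.18668, 2026.
11. A. Mehta and V. V. Vazirani. Randomized truthful auctions of digital goods are randomizations over truthful auctions. *EC*, 2004.
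12. R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.
13. C. H. Papadimitriou and G. Pierrakos. On optimal single-item auctions. *STOC*, 2011.
14. D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 37, 2015.
15. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
16. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

## Appendix

### A Proof of Lemma 3.4

A *sum system* has variables in $[0,1]$ and equations of the forms $x+y=z$ and $x+y=1$. A variable may occur more than once in an equation.

**From sum systems to wirings.** Give each variable a block, and store its value in that block's $Z$-cell. A link may join the $Z$-cells of any two distinct blocks. We can therefore make two such cells complementary. By linking both to a fresh $Z$-cell, we can also make them equal. This handles equations $x+y=1$, using a copy if the variable is repeated.

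For an equation $x+y=z$, add three consecutive fresh blocks $j-1,j,j+1$, with links $(Z_{j-1},X_j)$ and $(Y_j,Z_{j+1})$. Make $Z_{j-1}$ complementary to $x$, make $Z_{j+1}$ complementary to $y$, and make $Z_j$ equal to $z$. Then $s(X_j)=x$ and $s(Y_j)=y$, so block $j$ enforces the equation.

In every block whose $X$- and $Y$-cells have no links, we may set $s(X)=s(Z)$ and $s(Y)=0$. Thus the solutions of the wiring project onto those of the sum system. The same holds for $0/1$ solutions.

**Satisfiability.** A clause requiring exactly one of $x,y,z$ to be true becomes $x+y=t$ and $t+z=1$, for a fresh variable $t$. This proves part 2.

**Rational polytopes.** The equation $o+o=o$ forces $o=0$, and then $o+u=1$ forces $u=1$. The equation $x'+x'=x$ forces $x'=x/2$.

Write each inequality defining $Q$ as

$$\alpha_0+\sum_j\alpha_jz_j\le\alpha'_0+\sum_j\alpha'_jz_j,$$

with non-negative integer coefficients. Divide by the least power of two that exceeds the sum of all the coefficients. By binary expansion, each side is now a sum of polynomially many terms, each obtained by repeatedly halving some $z_j$ or the constant $1$.

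For $z\in[0,1]^d$, all partial sums lie in $[0,1]$. Polynomially many equations therefore define variables $L$ and $R$ equal to the two sides. The equation $L+t=R$, with a fresh variable $t$, expresses the inequality. The solutions of the resulting sum system project exactly onto $Q$, which proves part 1. ∎
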